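# Minimax Rates for Competing with Robust Covariate Shift Classifiers under Known Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust covariate shift classifiers solve a game whose constraints are estimated from $m$ training examples. Their known guarantees have order $m^{-1/2}$ once the bias of regularization is counted. We determine how far this can be improved, uniformly over all shifts, for binary labels, known input densities, $n$ features, and comparison parameters of norm at most $B$. For log loss and reweighted features of bounded norm, the minimax expected excess test loss is $\min\{1,\,B/\sqrt m,\,(B\sqrt n/m)^{2/3}\}$, up to universal constants. If the generalization distribution gives these features only a bounded $k$-th moment, $k\ge2$, the exponent of $m$ becomes $(2k-2)/(3k-2)$. Any gain over $m^{-1/2}$ requires leaving the parametric form of the robust classifier when $n\geq2$, and no learner obtains one under 0-1 loss. We also find the rate for individual shifts under tail conditions that cover nested Gaussians.

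## 1 Introduction

Under **covariate shift**, training and testing data share a conditional label distribution but have different input distributions. Importance weighting corrects for the difference, at the cost of a variance that grows with the density ratio (Cortes et al., 2010). Robust methods instead predict against the worst label distribution that matches certain training statistics (Liu and Ziebart, 2014). They are intended for shifts too severe for reweighting, so it is natural to ask for guarantees that hold for every shift.

Liu and Ziebart (2017) extend the robust approach to general losses, and let each view of the features generalize to its own input distribution. They bound the excess of the regularized objective by a term of order $1/(Mm)$, where $M$ is its strong convexity constant. When regularization supplies this convexity, it adds a bias of order $M$, and the resulting guarantee on test loss has order $m^{-1/2}$. Without shift, log loss admits rates close to $1/m$ (Foster et al., 2018).

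We show that the best rate valid for all shifts is $m^{-2/3}$ when the reweighted features are bounded. First, we construct a predictor with this rate and prove that no learner improves on it. Second, we determine how the rate depends on the generalization distribution, the loss, and the form of the predictor. For binary labels, known densities, a fixed number $n\ge2$ of features and a fixed parameter norm, the minimax expected excess losses are:

| Loss and learner | Bounded reweighted features | Bounded $k$-th moment, $k\ge2$ |
|---|---|---|
| Log loss, any learner | $m^{-2/3}$ | $m^{-(2k-2)/(3k-2)}$ |
| Log loss, robust parametric form | $m^{-1/2}$ | $m^{-1/2}$ |
| 0-1 loss, any learner | $m^{-1/2}$ | $m^{-1/2}$ |

The first row is our main result. In all rows, the upper and lower bounds match up to universal constants, jointly in the sample size, dimension and norm.

## 2 Background

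### 2.1 Covariate Shift and Generalization Distributions

A learner receives a sample $S$ of $m$ independent examples from $P_{\rm train}(x)P(y|x)$, with $K\ge2$ possible labels. The test loss of a predictor is
$$R(\hat P)=\mathbb E_{\rm test}\big[c(\hat P(\cdot|X),Y)\big],$$
where $c(p,y)=-\log p(y)$ for log loss and $c(p,y)=1-p(y)$ for 0-1 loss.

In Liu and Ziebart (2017), view $v$ has features $\phi_v(x_v,y)$ and a generalization distribution $P_{{\rm gen}_v}$. We require its density to vanish wherever the training or testing density does. The choice $P_{{\rm gen}_v}=P_{\rm train}$ gives robust bias-aware prediction, and $P_{{\rm gen}_v}=P_{\rm test}$ gives importance weighting. Their view-based choice is
$$P_{{\rm gen}_v}(x)=P_{\rm train}(x_v)\,P_{\rm test}(x_{-v}|x_v).\tag{1}$$

We write the importance weight, the reweighted features, and their diameter as
$$u(x)=\frac{P_{\rm test}(x)}{P_{\rm train}(x)},\qquad \psi(x,y)=\Big(\frac{P_{{\rm gen}_v}(x)}{P_{\rm train}(x)}\phi_v(x_v,y)\Big)_v\in\mathbb R^n,\qquad w(x)=\max_{y,y'}\|\psi(x,y)-\psi(x,y')\|.$$
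Vector norms are Euclidean. Every shift satisfies $\mathbb E_{\rm train}u\le1$.

### 2.2 The Robust Classifier

Lagrange multipliers $\theta\in\mathbb R^n$ define the scores
$$f_\theta(x,y)=\sum_v\frac{P_{{\rm gen}_v}(x)}{P_{\rm test}(x)}\,\theta_v\cdot\phi_v(x_v,y).$$
With $H(\check p)=\min_p\sum_y\check p(y)c(p,y)$, the game at a single input has value
$$\Phi(f)=\min_p\max_y\,[c(p,y)+f(y)]=\max_{\check p}\Big[H(\check p)+\sum_y\check p(y)f(y)\Big].$$
The **parametric form** $P_\theta(\cdot|x)$ is a minimizing $p$ for $f=f_\theta(x,\cdot)$. Under log loss, $P_\theta(y|x)\propto e^{f_\theta(x,y)}$. The dual objective, with exact statistics and no regularizer, is
$$L(\theta)=\mathbb E_{\rm test}\big[\Phi(f_\theta(X,\cdot))-f_\theta(X,Y)\big].$$
It depends on the labels only through $\mathbb E_{\rm train}\psi(X,Y)$. We have $R(P_\theta)\le L(\theta)$, with equality for log loss.

Applied to the regularizer $\frac M2\|\theta\|^2$ and features $\psi$ with coordinates in $[0,1]$, the bound stated by Liu and Ziebart (2017, Theorem 4) gives, with probability $1-\delta$,
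$$L(\hat\theta)\le\min_\theta\Big[L(\theta)+\frac M2\|\theta\|^2\Big]+\frac{n\log(2n/\delta)}{4Mm}.\tag{2}$$
Optimizing $M$ against parameters of bounded norm yields $m^{-1/2}$. The later double-weighting method has a guarantee of the same order relative to the game with exact statistics (Segovia-Martín et al., 2023, Corollary 3.3). We know of no faster rate for this benchmark that is uniform over shifts.

### 2.3 Fast Rates for Log Loss

Without shift, Hazan et al. (2014) study learners that must output a logistic model. For $m=O(e^B)$, they prove lower bounds of order $(B/m)^{2/3}$ in one dimension and $\sqrt{B/m}$ in two. Predictors outside the model escape both bounds (Foster et al., 2018; Mourtada and Gaïffas, 2022). Our exponent $2/3$ has a different cause: it applies to all learners, at arbitrarily large $m$, and with a correctly specified model.

For a fixed shift and a regular, correctly specified model, Ge et al. (2023) obtain $1/m$ rates for large $m$. Their constants depend on the Fisher information matrices and are not uniform over problems.

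We borrow three ideas. Adding the query to the sample with each possible label and then normalizing is the sample minmax predictor of Mourtada and Gaïffas (2022). Separating inputs by the curvature of their loss parallels Neu and Zhivotovskiy (2020), who obtain intermediate rates for prediction with abstention. Our constructions for Theorems 3(b) and 4 adapt the three-point geometry of Hazan et al. (2014).

## 3 Limits of Robust Covariate Shift Prediction

### 3.1 Minimax Formulation

**Definition 1.** For $k\in[2,\infty]$, $B>0$ and $n,m\ge1$, the **minimax excess test loss** is
$$\mathcal R_k=\inf_{\text{learner}}\ \sup_{\text{problem}}\Big\{\mathbb E\,R(\hat P)-\min_{\|\theta\|\le B}L(\theta)\Big\}.$$
The supremum covers all binary problems with $n$ features and $\|w\|_{L_k(P_{\rm train})}\le1$. The learner may randomize, and knows everything except $P(y|x)$. Superscripts $\log$ and $01$ indicate the loss. The superscript ${\rm par}$ indicates log loss with outputs restricted to $\{P_\theta:\theta\in\mathbb R^n\}$.

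A bound $\|w\|_{L_k}\le W$ reduces to this one on replacing $B$ by $BW$. Bounded features with $P_{\rm gen}=P_{\rm train}$ correspond to $k=\infty$. Throughout, we write
$$\beta=1-\frac1k\in\Big[\frac12,1\Big],\qquad \kappa=\frac nm\Big(\frac B{\sqrt n}\Big)^{1/\beta}.$$

### 3.2 A Faster Predictor for Log Loss

Under log loss, let $\ell(\theta;x,y)=-u(x)\log P_\theta(y|x)$. For $\eta,s>0$, define the density
$$\pi_S(\theta)\propto\exp\Big(-\eta\sum_{(x,y)\in S}\ell(\theta;x,y)-\frac{\|\theta\|^2}{2s^2}\Big).\tag{3}$$

**Definition 2.** The **tempered predictor** is
$$\hat P(y|x)\propto\exp\Big(\mathbb E_{\theta\sim\pi_{S+(x,y)}}\log P_\theta(y|x)\Big),$$
where $S+(x,y)$ is $S$ with one example appended. It predicts uniformly where either input density vanishes.

This predictor needs the density ratios only at the sample points and the query.

**Theorem 1.** *Under log loss, for any number $K$ of labels, any problem with $\mathbb E_{\rm train}w^2<\infty$, and every $\theta$, the tempered predictor satisfies*
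$$\mathbb E\,R(\hat P)\le L(\theta)+\frac{2n+\|\theta\|^2/(2s^2)}{\eta(m+1)}+\frac K2\,\eta s^2\,\mathbb E_{\rm train}\big[w^2\min\{1,\eta u\}\big].$$

The improvement comes from the factor $\min\{1,\eta u\}$, whose mean is at most $\eta$ under every shift. All proofs are in the supplement.

### 3.3 The Price of the Generalization Distribution

**Theorem 2.** *For all $k\in[2,\infty]$, $B>0$ and $n,m\ge1$,*
$$\frac\epsilon{96}\le\mathcal R_k^{\log}\le10\,\epsilon,\qquad \epsilon=\min\Big\{1,\ \frac B{\sqrt m},\ \kappa^{2\beta/(2\beta+1)}\Big\}.$$
*The lower bound holds with bounded features $\phi$, the view-based distribution (1), and labels drawn from some $P_\theta$ with $\|\theta\|\le B$. For $k=\infty$, the construction has $P_{\rm gen}=P_{\rm train}$.*

The exponent $2\beta/(2\beta+1)$ equals $(2k-2)/(3k-2)$. It falls from $2/3$ to $1/2$ as the generalization weights develop heavier tails.

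To see where $2/3$ comes from, take one feature supported on a region of training mass $p$ and testing mass $1/2$. A parameter $\pm B$ produces log odds of order $\pm Bp$ there, so knowing the sign is worth about $(Bp)^2$ in test loss. The sign cannot be detected while $mp(Bp)^2$ is small. Taking $p\approx(B^2m)^{-1/3}$ leaves a loss of order $(B/m)^{2/3}$.

The same results identify the best dependence on $M$ in an expected-loss guarantee of the form (2).

**Corollary 1.** *For binary log loss with $w\le1$ and any $M>0$, a suitably tuned tempered predictor satisfies*
$$\mathbb E\,R(\hat P)\le\min_\theta\Big[L(\theta)+\frac M2\|\theta\|^2\Big]+\frac3m\sqrt{\frac nM}.$$
*If $n/m^2\le M\le1/n$, no learner satisfies this on all such problems with $3$ replaced by a constant below $1/20000$.*

### 3.4 The Parametric Form and Classification Loss

The faster rate is unavailable under 0-1 loss. Under log loss, it cannot be reached by estimating $\theta$ more carefully.

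**Theorem 3.** *Let $k\in[2,\infty]$, $B>0$, $n,m\ge1$, and $\epsilon'=\min\{1,B/\sqrt m,\sqrt\kappa\}$. Then:*

*(a) $\epsilon'/16\le\mathcal R_k^{01}\le10\,\epsilon'$.*

*(b) If $n\ge2$, then $\epsilon'/500\le\mathcal R_k^{\rm par}\le10\,\epsilon'$.*

*For both losses and every $n\ge1$, some estimator $\hat\theta$ satisfies $\mathbb E L(\hat\theta)\le\min_{\|\theta\|\le B}L(\theta)+10\epsilon'$.*

Part (b) has no restriction $m=O(e^B)$, because the density ratio in $P_\theta$ can produce arbitrarily large log odds from bounded parameters.

### 3.5 An Adversary Who Moves After Training

Theorem 1 holds for every true label distribution. A stronger requirement lets an adversary replace that distribution after seeing the predictor. Let ${\rm WC}(\hat P)$ be the largest test log loss of $\hat P$ among label distributions with the true value of $\mathbb E_{\rm train}\psi$. Since ${\rm WC}(P_\theta)=L(\theta)$, Theorem 3 gives the rate $m^{-1/2}$ for this criterion. No learner improves it by more than a logarithm.

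**Theorem 4.** *For every $m$ and every learner, there is a binary problem with $n=2$, $P_{\rm gen}=P_{\rm train}$, $w\le1$ and $u\le3/2$, in which $L$ has a minimizer of norm at most $3$ and*
$$\mathbb E\,{\rm WC}(\hat P)-\min_\theta L(\theta)\ge\frac1{6144\sqrt m\,\log(32m)}.$$

## 4 Rates for a Fixed Shift

The shifts in the lower bounds above depend on $m$. Intermediate rates also occur for a single shift. Let $T(t)=P_{\rm train}(u>t)$.

**Theorem 5.** *Fix $P_{\rm test}$ and a nonatomic $P_{\rm train}$, with $P_{\rm gen}=P_{\rm train}$. Suppose that $t\ge1$ satisfies*
$$nt=B\sqrt{mT(t)},\qquad T(2t)\le\tfrac34T(t),\qquad mT(t)\ge2n\log(e+m/n).$$
*Then the minimax excess log loss, over feature maps with $w\le1$ and binary label distributions, lies between $nt/(576m)$ and $8nt/m$.*

Liu and Ziebart (2017) illustrate their method with a training Gaussian nested inside a testing Gaussian. Consider the one-dimensional version, $P_{\rm train}=N(0,1)$ and $P_{\rm test}=N(0,\nu)$, with variance $\nu>1$. Put $a=\nu/(\nu-1)$. Then $u(x)=\nu^{-1/2}e^{x^2/(2a)}$, and $T(t)$ is asymptotic to a constant times $t^{-a}/\sqrt{\log t}$.

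For fixed $n,B,\nu$, the equation in Theorem 5 has a solution $t\asymp(m/\sqrt{\log m})^{1/(a+2)}$, and the other conditions hold for large $m$. The minimax rate is therefore
$$m^{-\frac{2\nu-1}{3\nu-2}}\,(\log m)^{-\frac{\nu-1}{6\nu-4}}.$$
As the testing Gaussian widens, the exponent decreases from $1$ to $2/3$.

## 5 Conclusion

For binary labels, known densities, and bounded reweighted features and parameters, the log loss of the robust classifier can be matched at rate $m^{-2/3}$ under every shift, and no faster uniformly. Heavier generalization weights lower the exponent. The parametric form and the 0-1 loss each limit it to $1/2$. Our upper bounds hold in expectation and use $B$ and $k$ for tuning. We have not proved high-probability versions or determined whether the logarithm in Theorem 4 is necessary.

## A Supplement

### A.1 Tools for the Upper Bounds

Where $P_{\rm train}(x)=0$, our predictors and every $P_\theta$ are uniform. This set adds the same constant to both sides of each upper bound, so we omit it. For either loss, $L(\theta)=\mathbb E_{\rm train}\ell(\theta;X,Y)$, where
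$$\ell(\theta;x,y)=\max_{\check p}\Big[u(x)H(\check p)+\theta\cdot\sum_{y'}\check p(y')\big(\psi(x,y')-\psi(x,y)\big)\Big].$$
This agrees with Section 3.2 for log loss and extends (3) to 0-1 loss. The function $\ell$ is nonnegative, convex and $w(x)$-Lipschitz in $\theta$, and $\ell(0;x,y)=u(x)\Phi(0)$.

Call a density $\pi\propto e^{-V}$ *admissible* if $V(\theta)-\|\theta\|^2/(2s^2)$ is convex and Lipschitz. Each $\pi_S$ is admissible, and adding a linear function to $V$ preserves admissibility. The inequality of Brascamp and Lieb (1976) gives, for admissible $\pi$ and locally Lipschitz $g\in L_2(\pi)$,
$$\operatorname{Var}_\pi g\le s^2\,\mathbb E_\pi\|\nabla g\|^2.\tag{4}$$
Parts (a) and (b) below are standard. Gopi et al. (2022) use such regularized Gibbs distributions for convex Lipschitz learning.

**Lemma 1.** *Let $\pi$ be admissible, with mean $\bar\theta$.*

*(a) For every $\theta'$, $\mathbb E_\pi[(\theta-\theta')\cdot\nabla V]=n$ and $\mathbb E_\pi V\le V(\theta')+n$.*

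*(b) For every vector $a$, $1\le\mathbb E_\pi e^{a\cdot(\theta-\bar\theta)}\le e^{s^2\|a\|^2/2}$.*

*(c) If $g\ge0$ is $w$-Lipschitz, then $\operatorname{Var}_\pi g\le\min\{s^2w^2,\ 3sw\,\mathbb E_\pi g\}$.*

*Proof.* (a) Integration by parts gives the identity. Convexity gives $V(\theta)-V(\theta')\le(\theta-\theta')\cdot\nabla V(\theta)$ almost everywhere, and the inequality follows.

(b) The function $t\mapsto\log\mathbb E_\pi e^{ta\cdot(\theta-\bar\theta)}$ and its derivative vanish at zero. Its second derivative is the variance of $a\cdot\theta$ under an admissible density, so it lies in $[0,s^2\|a\|^2]$.

(c) Put $b=sw$ and $\mu=\mathbb Eg$. By (4), $\operatorname{Var}g\le b^2$, which settles the case $\mu\ge b$. Otherwise $\mathbb Eg^2\le2b^2$. Applying (4) to $g^{3/2}$, and then Cauchy–Schwarz,
$$\mathbb Eg^3\le(\mathbb Eg^{3/2})^2+\tfrac94b^2\mu\le\mu\,\mathbb Eg^2+\tfrac94b^2\mu\le\tfrac{17}4b^2\mu.$$
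Hence $\mathbb Eg^2\le(\mu\,\mathbb Eg^3)^{1/2}\le3b\mu$. ∎

**Lemma 2.** *If $(X,Y)$ is a fresh training example, then for every $\theta'$,*
$$\mathbb E\,\mathbb E_{\pi_{S+(X,Y)}}\ell(\theta;X,Y)\le L(\theta')+\frac{n+\|\theta'\|^2/(2s^2)}{\eta(m+1)}.$$

*Proof.* Apply the inequality of Lemma 1(a) to $\pi_{S+(X,Y)}$ and drop the quadratic term on its left side. Take expectations and use exchangeability of the $m+1$ examples. ∎

### A.2 Proof for Theorem 1

Let $(X,Y)$ be a fresh training example. Write $\pi^y=\pi_{S+(X,y)}$ and $\pi=\pi^Y$, and let $\bar\theta$ be the mean of $\pi$. Inputs with $u=0$ contribute no loss. At other inputs,
$$-u\log\hat P(Y|X)=\mathbb E_\pi\ell(\theta;X,Y)+u\log Z,\qquad Z=\sum_y\exp\big(\mathbb E_{\pi^y}\log P_\theta(y|X)\big).\tag{5}$$
The left side has expectation $\mathbb ER(\hat P)$, and Lemma 2 bounds the first term on the right. We bound $Z$ in two ways. Both use
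$$\pi^y=\frac{e^{z_y}\,\pi}{\mathbb E_\pi e^{z_y}},\qquad z_y=\eta\,(\theta-\bar\theta)\cdot\big(\psi(X,y)-\psi(X,Y)\big).$$

**First bound.** The function $\log P_\theta(y|X)$ is $(w/u)$-Lipschitz, and $z_y$ is $\eta w$-Lipschitz. Along the admissible path $\pi_t\propto e^{tz_y}\pi$, Cauchy–Schwarz and (4) give
$$\frac d{dt}\mathbb E_{\pi_t}\log P_\theta(y|X)=\operatorname{Cov}_{\pi_t}\big(\log P_\theta(y|X),z_y\big)\le\frac{\eta s^2w^2}u.$$
Integrate over $[0,1]$. Jensen's inequality gives $\sum_y\exp(\mathbb E_\pi\log P_\theta(y|X))\le1$, so
$$u\log Z\le\eta s^2w^2.\tag{6}$$

**Second bound.** Since $\nabla\ell(\theta;X,Y)=\sum_yP_\theta(y|X)(\psi(X,y)-\psi(X,Y))$, we may define
$$h=\eta\,\mathbb E_\pi\big[(\theta-\bar\theta)\cdot\nabla\ell(\theta;X,Y)\big]=\mathbb E_\pi\sum_yP_\theta(y|X)\,z_y.$$
Convexity gives $h\ge\eta\,(\mathbb E_\pi\ell(\theta)-\ell(\bar\theta))\ge0$. Define $h_i$ in the same way for each of the $m+1$ examples, using the same $\pi$. Lemma 1(a) with $\theta'=\bar\theta$ reads
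$$\sum_{i=1}^{m+1}h_i+\frac{\mathbb E_\pi\|\theta-\bar\theta\|^2}{s^2}=n.$$
By exchangeability,
$$\mathbb Eh\le\frac n{m+1}.\tag{7}$$

Now use Jensen's inequality, Lemma 1(b), $z_Y=0$, and $e^z-1-z\ge0$:
$$Z\le\mathbb E_\pi\sum_yP_\theta(y|X)e^{z_y}\le1+h+\sum_{y\ne Y}\mathbb E_\pi[e^{z_y}-1-z_y]\le1+h+(K-1)\big(e^{\eta^2s^2w^2/2}-1\big).$$
By Bernoulli's inequality, the right side is at most $h+e^{(K-1)\eta^2s^2w^2/2}$. Since $\log(h+e^a)\le h+a$ for $h,a\ge0$,
$$\log Z\le h+\tfrac{K-1}2\,\eta^2s^2w^2.\tag{8}$$

**Combining the bounds.** Use (8) when $u\le1/\eta$ and (6) otherwise. With (7), this gives
$$\mathbb E[u\log Z]\le\frac n{\eta(m+1)}+\frac K2\,\eta s^2\,\mathbb E_{\rm train}\big[w^2\min\{1,\eta u\}\big].$$
Adding the bound of Lemma 2 proves the theorem. ∎

### A.3 Tools for the Lower Bounds

**A family of view-based problems.** Labels are $\pm1$. Choose:

- a finite set $I$ not containing $0$, and a positive probability vector $(\mu_i)_{i\in I}$;
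- vectors $a_i$ with $\|a_i\|\le1$;
- masses $q_i>0$ with $\sum_iq_i<1$;
- a number $p\in(0,1/2]$, and put $g=p^\beta\in[p,1)$.

Inputs are pairs $(x_1,x_2)$, and the single view is $x_1$. The features are $\phi(i,y)=ya_i/2$ and $\phi(0,y)=0$. The distributions are:

| $x$ | $P_{\rm train}$ | $P_{\rm test}$ | $P_{\rm gen}$ |
|---|---|---|---|
| $(i,1)$ | $p\mu_i$ | $q_i$ | $g\mu_i$ |
| $(i,0)$ | $(g-p)\mu_i$ | $0$ | $0$ |
| $(0,0)$ | $1-g$ | $1-\sum_iq_i$ | $1-g$ |

The last column is exactly (1). We have $w\le g/p=p^{-1/k}$ on a set of training mass $p$, and $w=0$ elsewhere, so $\|w\|_{L_k}\le1$. If $k=\infty$, then $P_{\rm gen}=P_{\rm train}$.

We call $(i,1)$ *point $i$*. Labels at all other inputs are uniform. At point $i$,
$$f_\theta(x,+1)-f_\theta(x,-1)=\frac{g\mu_i}{q_i}\,\theta\cdot a_i.\tag{9}$$

**Testing.** We use Assouad's argument. Index label distributions by a uniformly random $\sigma\in\{\pm1\}^d$. Suppose that flipping one sign changes the law of $S$ by KL divergence at most $1/2$. Pinsker's inequality bounds the total variation by $1/2$, so every randomized guess of $\sigma_j$ errs with probability at least $1/4$. A lower bound on the average over $\sigma$ holds for some fixed $\sigma$.

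The KL divergence between labels with means $\delta$ and $-\delta$ is $\delta\log\frac{1+\delta}{1-\delta}$, and $\log\frac{1+\delta}{1-\delta}\le3\delta$ for $0\le\delta\le1/2$. If a label has mean $\pm\delta$, a prediction whose mean is zero or has the wrong sign has excess log loss at least $\delta^2/2$, again by Pinsker's inequality.

**Scales.** Let $d=\min\{n,m\}$, $N=m/d$ and $b=B/\sqrt d$. Given $\zeta\in(0,1]$, set
$$p_0=\min\Big\{1,\frac1{N\zeta}\Big\},\qquad p=\frac{p_0}2,\qquad\delta=\frac1{2\sqrt{Np_0}}.$$
Then
$$\frac{\sqrt\zeta}2\le\delta\le\frac12,\qquad\frac{mp\delta^2}d=\frac18,\qquad bg\delta\ge\frac14\min\Big\{\frac B{\sqrt m},\ \kappa^\beta\zeta^{1/2-\beta}\Big\}.\tag{10}$$
For the last claim, $4bg\delta\ge b\,p_0^{\beta-1/2}N^{-1/2}$. If $p_0=1$, this equals $B/\sqrt m$. Otherwise $N>1$, so $d=n$ and it equals $\kappa^\beta\zeta^{1/2-\beta}$.

### A.4 Proof for Theorem 2

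**Upper bound.** Hölder's inequality and $\mathbb E_{\rm train}u\le1$ give
$$\mathbb E_{\rm train}\big[w^2\min\{1,\eta u\}\big]\le\eta^{1-2/k}=\eta^{2\beta-1}.$$
With $s=B/\sqrt n$, Theorem 1 bounds the excess by $\frac{5n}{2\eta m}+s^2\eta^{2\beta}$. At $\eta=(n/(ms^2))^{1/(2\beta+1)}$, this equals $\frac72\kappa^{2\beta/(2\beta+1)}$. The bound $10\min\{1,B/\sqrt m\}$ follows from the last statement of Theorem 3, which is proved independently in A.6. Use whichever learner has the smaller bound.

**Lower bound.** Take $\zeta=\epsilon$. Since $\kappa^\beta\ge\epsilon^{\beta+1/2}$, (10) gives $bg\delta\ge\epsilon/4$. Set $q=\min\{1/2,\,bg/(3\delta)\}$, so that $q\delta^2\ge\epsilon/12$.

Use $I=\{1,\dots,d\}$, $\mu_j=1/d$, $q_j=q/d$, and coordinate vectors $a_j=e_j$. Give point $j$ the label mean $\sigma_j\delta$. By (9), these labels follow $P_\theta$ with
$$\theta_j=\sigma_j\,\frac qg\log\frac{1+\delta}{1-\delta},\qquad|\theta_j|\le\frac{3q\delta}g\le b.$$
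Thus $\|\theta\|\le B$, and the benchmark is the Bayes loss.

Flipping one sign changes the sample law by KL divergence at most $3mp\delta^2/d=3/8$. The sign of the predicted mean at point $j$, with ties broken arbitrarily, therefore errs with probability at least $1/4$. The expected excess is at least $q\cdot\frac14\cdot\frac{\delta^2}2\ge\epsilon/96$. ∎

### A.5 Proof for Corollary 1

In Theorem 1, take $\eta=\sqrt{2nM}$ and $s^2=1/(\eta M(m+1))$. The term involving $\theta$ becomes $\frac M2\|\theta\|^2$. The remaining terms total at most
$$\frac1{m+1}\Big(\frac{2n}\eta+\frac\eta M\Big)\le\frac3m\sqrt{\frac nM}.$$

For the converse, put $a=\sqrt{n/M}/(25m)$ and $B=a^{3/2}m/\sqrt n$, and take $k=\infty$. Then $\kappa^{2/3}=a$ and $MB^2/2=a/1250$. The assumed range of $M$ gives $a\le1$ and $B/\sqrt m\ge a/5$. By Theorem 2, any valid remainder term is at least
$$\frac a{480}-\frac a{1250}\ge\frac a{800}=\frac1{20000\,m}\sqrt{\frac nM}.\qquad∎$$

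### A.6 Proof for Theorem 3

**Upper bound.** For both binary losses, $\Phi(0)\le\log2$. So $\hat\theta=0$ has excess at most $\log2$, which is at most $10\sqrt\kappa$ if $\sqrt\kappa>1/6$.

Suppose that $\sqrt\kappa\le1/6$. Put $\alpha=1/\beta\in[1,2]$, $s=B/\sqrt n$ and $\eta=\sqrt\kappa/s^\alpha$, so that $n/(\eta m)=\sqrt\kappa$. Let $\hat\theta$ be the mean of $\pi_S$. For a fresh example $(X,Y)$, convexity gives
$$\mathbb EL(\hat\theta)\le F:=\mathbb E\,\mathbb E_{\pi_S}\ell(\theta;X,Y).$$
Here $F<\infty$, because $\ell$ is $w$-Lipschitz and Lemma 1(a) at $\theta'=0$ gives $\mathbb E\,\mathbb E_{\pi_S}\|\theta\|^2\le2s^2(n+\eta m\log2)$.

For $0\le t\le\eta$, let $\pi_t\propto e^{-t\ell(\theta;X,Y)}\pi_S$ and $J(t)=\mathbb E_{\pi_t}\ell(\theta;X,Y)$. Then $J'=-\operatorname{Var}_{\pi_t}\ell\le0$. Taking a weighted geometric mean of the two bounds in Lemma 1(c),
$$-J'(t)\le(s^2w^2)^{\alpha-1}\big(3swJ(0)\big)^{2-\alpha}=(sw)^\alpha\big(3J(0)\big)^{2-\alpha}.$$
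Integrate in $t$ and apply Hölder's inequality, using $\alpha/k+(2-\alpha)=1$:
$$F-\mathbb EJ(\eta)\le\eta s^\alpha(3F)^{2-\alpha}\le\sqrt\kappa\,(1+3F).$$
Let $F_0=\min_{\|\theta\|\le B}L(\theta)\le\log2$. Lemma 2 gives $\mathbb EJ(\eta)\le F_0+\frac32\sqrt\kappa$. Therefore
$$(1-3\sqrt\kappa)(F-F_0)\le\big(\tfrac52+3F_0\big)\sqrt\kappa,$$
and $F-F_0\le10\sqrt\kappa$.

Finally, $\|w\|_{L_2}\le\|w\|_{L_k}$, so the same argument applies with $k=2$, where $\sqrt\kappa=B/\sqrt m$. The best of these choices gives $10\epsilon'$.

**Lower bound in (a).** Take $\zeta=\epsilon'^2$ and $q=\min\{1/2,bg\}$. By (10), $q\delta\ge\epsilon'/4$. Use the points and labels of A.4 with these values.

For binary 0-1 loss, $\Phi(f)=\max\{f_+,f_-,(1+f_++f_-)/2\}$. The parameter $\theta_j=\sigma_jq/g$ has norm at most $B$ and score difference $\sigma_j$ at point $j$. There, $\Phi(f)-f(y)=\mathbf 1\{y\ne\sigma_j\}$, so $L(\theta)$ is the Bayes error. The excess of any predictor is
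$$\frac{q\delta}d\sum_j\hat P(-\sigma_j\,|\,\text{point }j).$$
A label drawn from $\hat P$ is a randomized guess of $\sigma_j$. Hence the expected excess is at least $q\delta/4\ge\epsilon'/16$.

**Lower bound in (b).** Choose $d,b,p,g,\delta,q$ as in (a), with $n-1$ in place of $n$. This lowers $\sqrt\kappa$ by a factor of at most $2^{1/4}$, so $q\delta\ge2^{-1/4}\epsilon'/4$. Index coordinates from $0$, and for a small $\xi>0$ use these points, with $1\le j\le d$:

| Point $i$ | $\mu_i$ | $a_i$ | $q_i$ | Label mean |
|---|---|---|---|---|
| $*$ | $1/2$ | $e_0$ | $q_*=q/6$ | $1$ |
| $j\pm$ | $1/(4d)$ | $(e_0\pm e_j)/2$ | $\xi/(2d)$ | $\pm\sigma_j\delta$ |

Flipping one sign changes the sample law by KL divergence at most $3/16$.

Put $t=g\theta_0/(2q_*)$. Recall that $0\le\log(1+e^{-z})-\frac{|z|-z}2\le\log2$. By (9), $L$ equals a constant, plus a term in $[0,\xi\log2]$, plus
$$\tilde L(\theta)=q_*\log(1+e^{-t})+\frac g{8d}\sum_{j=1}^d\Big[\max\{|\theta_0|,|\theta_j|\}-\delta\sigma_j\theta_j\Big].$$
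Each bracket is at least $(1-\delta)|\theta_0|$, and is at least $|\theta_0|$ if $\sigma_j\theta_j\le0$. Let $r$ be the fraction of indices with $\sigma_j\theta_j\le0$. The binary entropy satisfies $H_2(a)=\min_t[\log(1+e^{-t})+at]$, so
$$\tilde L(\theta)\ge q_*\Big[\log(1+e^{-t})+\frac{1-\delta+\delta r}4|t|\Big]\ge q_*H_2\Big(\frac{1-\delta+\delta r}4\Big).$$

The value $q_*H_2((1-\delta)/4)$ is attained at $t=\log\frac{3+\delta}{1-\delta}\in(0,2)$ and $\theta_j=\sigma_j\theta_0$. This parameter has $\theta_0\le4q_*/g\le2b/3$, so its norm is at most $\sqrt{2d}\cdot2b/3<B$.

Since $H_2'\ge1$ on $(0,1/4]$, any $\hat\theta$ has excess at least $q_*\delta r/4-\xi$. The testing bound gives $\mathbb Er\ge1/4$. The expected excess is thus at least $q\delta/96-\xi$, which exceeds $\epsilon'/500$ for small $\xi$. ∎

### A.7 Proof for Theorem 4

Use the points $*,+,-$ and the labels of the last construction, with $d=1$, $p=g=1/2$ and $\delta=1/(8\sqrt m)$. Their training masses are $1/4,1/8,1/8$. We choose new testing masses. Write $\lambda(a)=\log\frac{1-a}a$, and set
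$$\theta_0=\lambda\Big(\frac{1-3\delta}4\Big)\in(1,1.7),\qquad q_*=\frac14,\qquad q_+=q_-=\frac{\theta_0}{8(\lambda(\delta)+\lambda(2\delta))}.$$
Since $3<\lambda(\delta)+\lambda(2\delta)\le\log(32m)$, we have $1/(8\log(32m))\le q_+\le1/8$. In particular, $u\le3/2$ everywhere.

A label distribution with means $\bar y_*,\bar y_+,\bar y_-$ matches the true statistics exactly when
$$4\bar y_*+\bar y_++\bar y_-=4,\qquad\bar y_+-\bar y_-=2\sigma\delta.$$
Let $\check P_\sigma$ give the label $-1$ probability $(1-3\delta)/4$ at $*$, probability $\delta$ at point $\sigma$, and probability $2\delta$ at point $-\sigma$. Let it be uniform elsewhere. It satisfies both equations.

By (9), $\check P_\sigma=P_\theta$ for $\theta=(\theta_0,\theta_1)$, where $\theta_1=8q_+\sigma(\lambda(\delta)-\lambda(2\delta))$. Here $|\theta_1|\le\theta_0$, so $\|\theta\|\le3$. Because $L$ depends on the labels only through the statistics, this $\theta$ minimizes $L$, and the minimum is the test entropy of $\check P_\sigma$. Consequently,
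$${\rm WC}(\hat P)-\min L\ge\mathbb E_{\rm test}{\rm KL}(\check P_\sigma\|\hat P)\ge q_+\Big(\sqrt{\check P_\sigma(-1|+)}-\sqrt{\hat P(-1|+)}\Big)^2,$$
where the last step bounds KL divergence below by squared Hellinger distance.

Guess $\sigma$ according to whether $\sqrt{\hat P(-1|+)}$ is nearer to $\sqrt\delta$ or to $\sqrt{2\delta}$. The two true sample laws have KL divergence at most $3m\delta^2/4<1/2$, so the guess errs with probability at least $1/4$. When it errs, the square is at least $(\sqrt2-1)^2\delta/4\ge\delta/24$. The expected excess is at least $q_+\delta/96$, which gives the claim. ∎

### A.8 Proof for Theorem 5

Write $T=T(t)$ and $s=B/\sqrt n$. The hypotheses give
$$v:=\frac{s^2}{t^2}=\frac n{mT}\le\frac12,\qquad\frac{s^2T}t=\frac{nt}m,\qquad e^{-1/(2v)}\le\frac nm.$$

**Upper bound.** Use the tempered predictor with $\eta=1/t$. We sharpen (8) for binary labels, in the notation of A.2. Put $z=z_{-Y}$ and $\rho=P_\theta(-Y|X)$. Then $\rho\in[0,1]$ is a nondecreasing function of $z$, and $h=\operatorname{Cov}_\pi(\rho,z)$. Two nondecreasing functions of $z$ have nonnegative covariance, so
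$$Z\le1-\mathbb E_\pi\rho+\frac{\mathbb E_\pi[\rho e^z]}{\mathbb E_\pi e^z}=1+\frac{\operatorname{Cov}_\pi(\rho,e^z)}{\mathbb E_\pi e^z}\le1+\operatorname{Cov}_\pi(\rho,e^z).$$

Split $e^z=\min\{e^z,e\}+(e^z-e)_+$. The function $ez-\min\{e^z,e\}$ is nondecreasing, so the first part contributes at most $eh$ to the covariance. By Lemma 1(b), the second contributes at most
$$\mathbb E_\pi(e^z-e)_+\le\mathbb E_\pi e^{1+(z-1)/v}\le e^{1-1/(2v)}\le\frac{en}m.$$
Thus $\log Z\le eh+en/m$. Use this when $u\le t$, and use (6) when $u>t$. By (5), (7) and Lemma 2, the expected excess is at most
$$\frac{3nt}{2m}+\frac{ent}m+\frac{en}m+\frac{s^2T}t\le\frac{8nt}m.$$

**Lower bound.** The set $A=\{t<u\le2t\}$ has training mass between $T/4$ and $T$. Partition it into $n$ cells of equal mass. Let $\phi(x,y)=ye_j/2$ on cell $j$ and $\phi=0$ outside $A$. Draw labels from $P_\theta$ with $\theta=s\sigma$, which has norm $B$.

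On cell $j$ the log odds are $\sigma_js/u$ and the label mean is $\sigma_j\delta(x)$. Since $s/u\le1$,
$$\delta(x)=\tanh\frac s{2u}\in\Big[\frac s{3u},\frac s{2u}\Big].$$
Flipping one sign changes the sample law by KL divergence at most $m\cdot\frac Tn\cdot\frac{s^2}{2t^2}=\frac12$. So at each $x\in A$, the predicted sign errs with probability at least $1/4$. The expected excess is at least
$$\mathbb E_{\rm train}\Big[\mathbf 1_A\,\frac{u\,\delta(X)^2}8\Big]\ge\frac{s^2}{72}\cdot\frac{T/4}{2t}=\frac{nt}{576\,m}.\qquad∎$$
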